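# The Sample Cost of a Threshold: Learning General Halfspaces with Malicious and Nasty Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an isotropic log-concave distribution on $\mathbb R^d$, homogeneous halfspaces can be learned efficiently from $\tilde O(d/\epsilon)$ samples, with malicious or nasty noise of rate $\Omega(\epsilon)$ (Shen, 2021). We determine what changes when the halfspace has an arbitrary threshold. For malicious noise of rate $\Omega(\epsilon)$, we give a polynomial-time algorithm that uses $\tilde O(\frac d\epsilon\min\{d,\frac1\epsilon\})$ samples. For nasty noise, the same number suffices up to a rate of order $\epsilon/\log(1/\epsilon)$, and $\tilde O(d^2/\epsilon)$ samples suffice up to a rate of order $\epsilon$. We prove statistical query and low-degree lower bounds that match both sample sizes up to logarithmic factors, and match the transition rate up to a constant. In these models, at near-optimal noise tolerance, an adversary who inserts samples costs a number of samples linear in $d$, while one who also erases samples costs a quadratic number.

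## 1 Introduction

This paper is about the number of samples that an efficient algorithm needs to learn a halfspace when instances and labels can both be corrupted. The target is
$$h^*(x)=\operatorname{sign}(f^*(x)),\qquad f^*(x)=w^*\cdot x-\theta^*,\qquad \|w^*\|=1.$$
It is *homogeneous* if $\theta^*=0$, and *general* if $\theta^*$ is unrestricted. The error of a hypothesis $h$ under a distribution $D$ is $\operatorname{err}_D(h)=\Pr_{x\sim D}(h(x)\ne h^*(x))$.

**Definition 1 (Malicious noise [Val85]).** Each sample is, independently with probability $1-\eta$, a clean pair $(x,h^*(x))$ with $x\sim D$. Otherwise it is a dirty pair chosen by a computationally unbounded adversary.

**Assumption 1.** The distribution $D$ on $\mathbb R^d$ is log-concave, with mean zero and identity covariance.

Error $\epsilon$ is attainable only if $\eta=O(\epsilon)$ [KL93]. For homogeneous halfspaces under Assumption 1, Awasthi, Balcan and Long [ABL17] reached this tolerance in polynomial time, improving on [KLS09]. Shen [She21] showed that their algorithm needs only $\tilde O(d/\epsilon)$ samples. In that setting, efficiency and robustness together cost almost no extra data.

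For general halfspaces, empirical risk minimization still succeeds with $\tilde O(d/\epsilon)$ samples, but it is not efficient. Appending a constant coordinate does not help, since it violates Assumption 1. The efficient algorithm of [DKS18] uses polynomially many samples and has error of roughly $\sqrt\eta$. This leaves the question: *how many samples does an efficient learner need to tolerate noise of rate $\Omega(\epsilon)$ when the halfspace has a threshold?*

### 1.1 Main results

Throughout, Assumption 1 holds, the target is a general halfspace, and $\epsilon,\delta\in(0,\frac12)$.

**Theorem 1.** There is an absolute constant $c>0$ and an algorithm that, under malicious noise of rate $\eta\le c\epsilon$, returns with probability $1-\delta$ a halfspace of error at most $\epsilon$. It uses
$$n=\frac d\epsilon\min\Big\{d,\frac1\epsilon\Big\}\cdot\operatorname{polylog}\Big(d,\frac1\epsilon,\frac1\delta\Big)$$
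samples and $\operatorname{poly}(n)$ time.

The extra factor $\min\{d,1/\epsilon\}$ is necessary for statistical query (SQ) algorithms. Given a function of $(x,y)$ with values in $[0,1]$ and mean $p$ under the corrupted distribution, the oracle $\mathrm{VSTAT}(n)$ returns $p$ to within $\max\{1/n,\sqrt{p(1-p)/n}\}$. This is the accuracy that $n$ samples provide [FGRVX17]. Call a learning problem *$(n,t)$-hard* if every algorithm that solves it with probability $\frac12$ from $\mathrm{VSTAT}(n)$ makes at least $e^t$ queries. The hypothesis need not be a halfspace.

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $C\epsilon^2\le\eta\le\epsilon$, $\kappa=\epsilon/\eta$, $t\ge\log(d/\epsilon)$ and $d\ge(\kappa t)^C$. Then learning to error $\epsilon$ under malicious noise of rate $\eta$ is $(n,t)$-hard for
$$n=\frac d\epsilon\min\Big\{d,\frac1\epsilon\Big\}\cdot(\kappa t)^{-C}.$$

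For $t=\log^2(d/\epsilon)$ the number of queries is superpolynomial, and $n$ matches Theorem 1 up to logarithmic factors whenever $\kappa$ is polylogarithmic.

### 1.2 Extension to the nasty noise model

**Definition 2 (Nasty noise [BEK02]).** The learner requests $n$ samples. The adversary draws $n$ clean samples, inspects them, and replaces any $\eta n$ of them by arbitrary pairs.

For homogeneous halfspaces, [She21] obtained the same sample bound in both noise models, using $O(\log\frac1\epsilon)$ calls to the nasty adversary. For general halfspaces the two models differ. Our algorithms make a single call.

**Theorem 3.** There is an absolute constant $c>0$ such that, under nasty noise of rate $\eta$, a halfspace of error at most $\epsilon$ can be found with probability $1-\delta$ in polynomial time from

1. $\frac{d}{\epsilon^2}\operatorname{polylog}(d,\frac1\epsilon,\frac1\delta)$ samples, if $\eta\le c\epsilon/\log(1/\epsilon)$;
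2. $\frac{d^2}{\epsilon}\operatorname{polylog}(d,\frac1\epsilon,\frac1\delta)$ samples, if $\eta\le c\epsilon$.

**Theorem 4.** There is an absolute constant $C$ such that the following holds. Let $C\epsilon/\log(1/\epsilon)\le\eta\le\epsilon$, $t\ge\log(d/\epsilon)$ and $d\ge t^C$. Then learning to error $\epsilon$ under nasty noise of rate $\eta$ is $(n,t)$-hard for $n=d^2/(\epsilon t^C)$.

The adversary in Theorem 4 alters samples independently, each with overall probability at most $\eta/2$. The corrupted distribution is therefore well defined, and the budget $\eta n$ is exceeded with probability at most $e^{-\eta n/6}$.

For small $\epsilon$ and $d\ge1/\epsilon$, the results are as follows, up to logarithmic factors.

| Noise | Rate | Unlimited time | Our algorithms and SQ lower bounds |
|---|---|---|---|
| Malicious | $\eta=c\epsilon$ | $d/\epsilon$ | $d/\epsilon^2$ |
| Nasty | $\eta=c\epsilon/\log(1/\epsilon)$ | $d/\epsilon$ | $d/\epsilon^2$ |
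| Nasty | $C\epsilon/\log(1/\epsilon)\le\eta\le c\epsilon$ | $d/\epsilon$ | $d^2/\epsilon$ |

The lower bounds also hold for low-degree tests (Section 4). They are unconditional in these two models. We do not claim them for all polynomial-time algorithms.

### 1.3 Related works

When $D$ is Gaussian, [DKS18] learns general halfspaces to error $O(\eta)+\epsilon$ under nasty noise. When only labels are corrupted, Zheng [Zhe26] obtains error $O(\mathrm{opt})+\epsilon$ for all log-concave distributions from polynomially many samples; see also [DKM26]. Zheng estimates the moments of the minority class by combining [KS17] with Letwin's variance inequality [Let26]. We use that inequality for a similar purpose, and Part 2 of Theorem 3 is the result closest to known methods.

Robust mean estimation relative to an unknown covariance needs about $d^2$ samples for SQ algorithms and low-degree tests [DHPT24]. Our main algorithmic contribution is to avoid this barrier for convex restrictions of an isotropic log-concave distribution.

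We borrow several ideas:

- soft outlier removal from [ABL17], and its matrix Chernoff analysis from [She21];
- filtering with quadratic polynomials from [DKKLMS16];
- confining the effect of inserted points to a few directions from [DKKLMS18];
- deleting a few clean points to improve concentration from [DKP20];
- running the Perceptron on averaged examples from [BFKV96];
- the hidden-direction method for lower bounds from [DKS17].

Insertion and erasure have been separated before. For Gaussian mean estimation, [DKS17] and [DKKLMS18] together give a $\sqrt{\log(1/\eta)}$ gap in the attainable error. Blanc, Huang, Malkin and Servedio [BHMS25] separate malicious from nasty noise using a cryptographically constructed concept class.

**Notations.** Let $\mathcal A$ be the $(d+1)$-dimensional space of affine functions on $\mathbb R^d$, and let $\|f\|$ be the Euclidean norm of the coefficients of $f$. We identify $a\in\mathbb R^d$ with $x\mapsto a\cdot x$. For a symmetric matrix $M$, $\|M\|_{(k)}$ is the sum of its $k$ largest eigenvalues. This quantity is convex, subadditive and monotone in $M$. The letters $c,C$ denote absolute constants that may change between lines. Running times count real arithmetic operations and eigendecompositions.

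**Roadmap.** Section 2 gives the algorithm and proves Theorem 1. Section 3 treats nasty noise, Section 4 gives the lower bounds, and Section 5 concludes. The intermediate statements are proved in the appendix.

## 2 Learning with Malicious Noise

### 2.1 The approach of [ABL17, She21]

These works restrict the data to a band around the current hyperplane, and reweight it so that its second moments satisfy an upper bound known in advance. This works because a band through the origin has variance $\Theta(1)$ in every direction along the hyperplane. The known bound therefore has the right scale.

With a threshold, the relevant region may lie near the boundary of the support and be very thin in an unknown direction. A few dirty points can then make it look wide and move its mean across the target hyperplane. The learner has to find the true shape of the region, using far fewer than $d^2$ samples.

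### 2.2 Our results and techniques

We treat both noise models together. Instances $x_1,\dots,x_n$ are drawn from $D$, and those indexed by a set $E$ with $|E|\le\eta n$ are replaced. We take $\eta$ to be the largest rate that the theorem allows. For malicious noise we double it, so that $|E|\le\eta n$ with high probability; in this model $E$ is also independent of the $x_i$. Only Part 3 of Lemma 5 uses this independence.

For a large constant $C_0$ and a small constant $\gamma$, set
$$k=\lceil C_0\log^2(1/\eta)\rceil,\quad R=C_0\sqrt d\log\frac n\delta,\quad \zeta=\frac{\gamma}{C_0k\log n},\quad n=\frac d{\eta^2}\operatorname{polylog}\Big(d,\frac1\eta,\frac1\delta\Big).$$
We assume $d>4k$, since Part 2 of Theorem 3 covers smaller $d$. The learner discards instances of norm greater than $R$; let $T$ be the remaining data. All statements about the sample below hold on a single event of probability $1-\delta$.

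**Soft outlier removal.** For weights $q(x)\in[0,1]$, write
$$|q|=\frac1n\sum_xq(x),\qquad M(q)=\frac1n\sum_xq(x)xx^\top.$$
Let $q^0:T\to[0,1]$ maximize the concave function
$$|q|-\frac{\|M(q)\|_{(k)}}{8k}\tag{1}$$
to within $\eta/(8k)$. Let $V$ be the span of the top $k$ eigenvectors of $M(q^0)$, and let $M_{\rm D}$ be the contribution of the dirty points to $M(q^0)$.

**Lemma 5.**

1. The weights $q^0$ remove total weight at most $\eta n$ from the clean points of $T$.
2. $\|M_{\rm D}\|_{(k)}\le20k\eta$.
3. Under malicious noise, $a^\top M_{\rm D}a\le20\eta\|a\|^2$ for all $a\perp V$.

In both models, the dirty points have second moment $O(\eta)$ outside $k$ directions. Under malicious noise, the learner also knows such a set of directions. From now on, $m\ge20\eta$ is a known number such that
$$a^\top M_{\rm D}a\le m\|a\|^2\quad\text{for all }a\perp V,\tag{2}$$
and we set $\beta=m/\gamma^2$.

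**Regions.** A *region* $K$ is a slab $\{b_1<u\cdot x\le b_2\}$, possibly intersected with one class $\{h^*=y\}$. Here $u=w/\|w\|$ for a nonzero $w\in n^{-2}\mathbb Z^d$ of norm at most $n^2$. Each $b_i$ is infinite or lies in the grid $\Gamma=n^{-1}\mathbb Z\cap[-n,n]$. There are $e^{O(d\log n)}$ regions.

Let $G_K$ consist of the original instances $x_i$ in $K$, including erased ones. Let $T_K$ consist of the samples of $T$ that lie in the slab and carry the label $y$, if one is specified. Put $n_K=|T_K|$, and call $n_K/n$ the *observed mass* of $K$. Since $|n_K-|G_K||\le\eta n$, the Chernoff bound gives
$$|n_K/n-D(K)|\le D(K)/20+2\eta\quad\text{for every region }K.\tag{3}$$

Call $K$ *heavy* if $D(K)\ge\eta/\gamma^2$. For weights $q$ on $T_K$, extended by zero to erased points, define
$$Q_q(f)=\frac1{n_K}\sum_{T_K}qf^2,\qquad \Sigma_K(f)=\mathbb E_D[f^2\mid K],\qquad \operatorname{dist}(q)=\sum_{G_K}(1-q)+\sum_{T_K\setminus G_K}q.$$
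We regard $Q_q$ and $\Sigma_K$ as quadratic forms on $\mathcal A$. Call $q$ *good* if $q\le q^0$ and $\operatorname{dist}(q)\le\gamma n_K$. On a heavy region, $\operatorname{dist}(q^0)\le3\eta n\le\gamma n_K/4$.

**Lemma 6.** If $K$ is heavy and $q$ is good, then:

1. $Q_q\succeq0.98\,\Sigma_K$, and $\frac1{n_K}\sum_{G_K}q|f^*|\ge0.98\,\mathbb E[|f^*|\mid K]$.
2. $Q_q(a)\le1.02\,\Sigma_K(a)+\frac n{n_K}a^\top M_{\rm D}a+10^{-3}\|a\|^2$ for all $a\in\mathbb R^d$.

**Filtering on a small subspace.** Fourth moments can remove the influence of dirty points. On a subspace of dimension $O(k)$, this takes only $\tilde O(d)$ samples from the region.

> **Filter**$(K,q,W)$
>
> 1. Round the coefficients of a Euclidean orthonormal basis of $W$ to multiples of $n^{-10}$. Let $\tilde W$ be their span.
> 2. Let $\mathbb E_q$ denote the average over $T_K$ with weights proportional to $q$. Let the vector $\phi(x)$ list an $\mathbb E_q$-orthonormal basis of $\tilde W$.
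> 3. Among $P=\phi^\top U\phi$ with $U$ symmetric and $\|U\|_F=1$, maximize $\operatorname{Var}_qP$. This is an eigenvector computation.
> 4. If $\operatorname{Var}_qP\le400$, return $q$. Otherwise put $\tau=(P-\mathbb E_qP)^2$, replace $q$ by $q\,(1-\tau/\max_{q(x)>0}\tau(x))$, and go to Step 2.

**Lemma 7.** Let $K$ be heavy, $q\le q^0$, $\operatorname{dist}(q)\le(\gamma-2\zeta)n_K$, and let $W\subseteq\mathcal A$ have dimension at most $4k$. Within $n$ iterations, Filter returns $q'\le q$ such that $\operatorname{dist}(q')\le\operatorname{dist}(q)+2\zeta n_K$ and $Q_{q'}\preceq1.05\,\Sigma_K$ on $W$.

**Finding the shape of a slab.** A heavy region is thin in at most $k$ directions (Lemma 15). By (2), the dirty points cannot hide thin directions in $V^\perp$ once the region has observed mass $\beta$. We therefore filter repeatedly on a small subspace that contains the directions still in doubt.

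> **Calibrate**$(S)$. Start with $q=q^0$ on $T_S$, and repeat:
>
> 1. Restrict the form $a\mapsto Q_q(a)$ to $V^\perp$. Let $F$ be the span of its eigenvectors with eigenvalue at least $1/10$.
> 2. Let $W$ be the $Q_q$-orthogonal complement of $F$ in $\mathcal A$, and put $q'=\text{Filter}(S,q,W)$.
> 3. If $Q_{q'}\succeq\frac12Q_q$, return $H=Q_q$. Otherwise set $q\leftarrow q'$.

**Proposition 8.** If the region $S$ has observed mass at least $\beta$, then Calibrate stops after $O(k\log n)$ rounds, and $0.98\,\Sigma_S\preceq H\preceq3\,\Sigma_S$ on all of $\mathcal A$.

**From the slab to the mistakes.** A hypothesis $\operatorname{sign}(\ell)$, with $\ell(x)=u\cdot x-\theta$, errs on two convex wedges. Write
$$A=\{\ell>0,\ f^*<0\},\quad B=\{\ell\le0,\ f^*\ge0\},\quad \Delta=\mathbb E[|f^*|\mid A]+\mathbb E[|f^*|\mid B].$$
The wedges may have mass much smaller than $\beta$. The next lemma says that a slab around the hyperplane still gives a usable scale for them. Its linear dependence on $1/\alpha$ is what yields the exact transition rate in Theorem 3.

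**Lemma 9.** Suppose $D(A),D(B)\in[p/2,2p]$ for some $p>0$. Let $S$ be a slab in direction $u$ in which each side of $\{\ell=0\}$ has conditional probability at least $\alpha>0$. Then
$$\min_{g\in\operatorname{span}(1,\ell)}\Sigma_S(f^*-g)\le C\Delta^2/\alpha.$$

> **Algorithm 1.** Compute $q^0$ and $V$ from (1). Set $w=0$, and repeat:
>
> 1. Let $u=w/\|w\|$, or $u=e_1$ if $w=0$. Choose $\theta\in\Gamma$ such that the observed masses of $A$ and $B$ differ by at most $3\eta$. Put $p=n_A/n$.
> 2. If $p\le\epsilon/4$, return $\operatorname{sign}(u\cdot x-\theta)$.
> 3. On each side of $\theta$, move along $\Gamma$ until observed mass $\beta$ has been covered, or to infinity if this never happens. Let $S$ be the resulting slab, and put $H=\text{Calibrate}(S)$.
> 4. For $K\in\{A,B\}$, let $W$ be spanned by $1$, $\ell$, and the eigenvectors of $Q_{q^0}$ (on $T_K$) relative to $H$ with eigenvalue above $50$. Let $z_K$ be the mean of the instances of $T_K$ under the weights $\text{Filter}(K,q^0,W)$.
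> 5. Round $z_B-z_A$ to $n^{-2}\mathbb Z^d$ and add it to $w$.

**Proposition 10.** There is an absolute constant $c_1>0$ with the following property. Suppose (2) holds, $m\le c_1$ and $\eta m\le c_1\epsilon^2$. In any round with $\|w\|\le n^2$, Algorithm 1 either returns a halfspace of error at most $\epsilon$, or finds
$$w\cdot(z_B-z_A)\le0\qquad\text{and}\qquad w^*\cdot(z_B-z_A)\ge\epsilon/32.$$

**Theorem 11.** If (2) holds, $m\le c_1$ and $\eta m\le c_1\epsilon^2$, then Algorithm 1 returns a halfspace of error at most $\epsilon$ in $\operatorname{poly}(n)$ time.

*Proof.* Each vector $z_B-z_A$ has norm at most $2R$, and rounding moves it by at most $1/n$. By Proposition 10 and induction, after $j$ updates
$$j(\epsilon/32-1/n)\le w^*\cdot w\le\|w\|\le2R\sqrt j+j/n.$$
Hence $j=O(R^2/\epsilon^2)$, and $\|w\|\le n^2$ throughout. Program (1) and each round take polynomial time. ∎

*Proof of Theorem 1.* By Part 3 of Lemma 5, (2) holds with $m=20\eta$. Theorem 11 applies when $\eta/\epsilon$ is a small constant, and uses $\tilde O(d/\epsilon^2)$ samples. The bound $\tilde O(d^2/\epsilon)$ follows from Part 2 of Theorem 3. ∎

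## 3 Learning with Nasty Noise

A nasty adversary can erase the tail of the data in one direction. This lowers the second moment in that direction by up to order $\eta\log^2(1/\eta)$. It can then insert the same amount elsewhere without changing the overall second moment matrix, so the proof of Part 3 of Lemma 5 no longer applies.

### 3.1 Algorithm

For $\eta=c\epsilon/\log(1/\epsilon)$, we run Algorithm 1 with $m=20k\eta$.

For $\eta=c\epsilon$, we take $n=\frac{d^2}\eta\operatorname{polylog}(d,\frac1\eta,\frac1\delta)$ and simplify Algorithm 1. We put $q^0\equiv1$, omit Step 3, and use $W=\mathcal A$ in Step 4.

### 3.2 Analysis

*Proof of Theorem 3.* For Part 1, condition (2) follows from Part 2 of Lemma 5. We have $m=O(\eta\log^2(1/\eta))$ and
$$\eta m=O\big(\eta^2\log^2(1/\eta)\big)=O\big(c^2\log^2(1/c)\big)\,\epsilon^2.$$
Theorem 11 therefore applies when $c$ is small.

For Part 2, the larger sample makes Lemma 7 valid for $W=\mathcal A$, as shown in Appendices B.2 and B.3. That proof and Part 1 of Lemma 6 use neither program (1) nor the assumption $d>4k$. The filtered weights on each wedge then satisfy $Q_q(f^*)\le1.05\,\Sigma_K(f^*)=O(\Delta^2)$. This replaces (9), the only consequence of Step 3 used in the proof of Proposition 10. That proposition and the proof of Theorem 11 now go through whenever $\eta\le c\epsilon$. ∎

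## 4 Lower Bounds

### 4.1 Construction

The hard distribution is a planar strip with one pointed end, times a standard Gaussian in the other directions. The pointed end has mass about $m$, and the target cuts off its tip at an angle. The adversary inserts points that make the end look as wide as the rest of the strip. This raises the variance across the strip by about $m$, a change that takes $d/m^2$ samples to detect. A nasty adversary can erase this trace too.

Let $\kappa=\epsilon/\eta$, $s^2=c_2/\kappa$ and $m=C_2\epsilon/s^2$. Under the hypotheses of Theorems 2 and 4, $m=\Theta(\kappa\epsilon)$ is as small as we wish. Choose an even log-concave density $g$ of variance one as follows.

- For malicious noise, $g$ is the standard Gaussian density.
- For nasty noise, $g$ is the density of the sum of a centered uniform variable and an independent centered Laplace variable, scaled so that its fourth moment is $3$. This is possible because their fourth cumulants have opposite signs.

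Let $(r,z)$ have density proportional to $g(z)\mathbf 1\{|z|\le r\le1/m\}$, and put
$$y=\operatorname{sign}(s-r-z/2),\qquad\sigma^2=\mathbb Ez^2,\qquad\xi=z/\sigma.$$
Write $x=(x_1,x')$. For a unit vector $v\in\mathbb R^{d-1}$, define $D_v$ by letting $x_1$ be $r$ standardized, $v\cdot x'=\xi$, and the other coordinates independent standard Gaussians. The planar density is log-concave and even in $z$, so $D_v$ satisfies Assumption 1. The label is a general halfspace in $x$.

Let $r_0$ solve $\mathbb E_g[z^2\mid|z|\le r_0]=\sigma^2$. The adversary changes only the law of $(r,y,\xi)$. For the corrupted law, write $H_j(r,y)=\mathbb E[\mathrm{He}_j(\xi)\mid r,y]$, where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$.

**Lemma 12.** We have $r_0=O(\log\frac1\epsilon)$ and $\Pr_g(|z|>r_0)=O(m)$. Moreover:

1. By adding mass at most $\eta/4$ to $\{r\le r_0\}$ and renormalizing, the adversary can make $H_1=H_2=H_3=0$ for all $r\le r_0$. In the added mass, $\xi$ is a variable bounded by $O(\kappa)$ plus an independent standard Gaussian.
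2. In the setting of Theorem 4, $\Pr_g(|z|>r_0)\le\eta/4$. The nasty adversary can thus also redraw every clean $z$ with $|z|>r_0$ from $g$ conditioned on $[-r_0,r_0]$.
3. After corruption, every rule for predicting $y$ from $r$ errs with probability at least $8\epsilon$.

### 4.2 Analysis

Let $P_v$ be the corrupted law of $(x,y)$. Let $P_0$ have the same law of $(x_1,y)$, with $x'$ an independent standard Gaussian. Put $L_v=dP_v/dP_0$. Expanding in Hermite polynomials gives
$$\mathbb E_{P_0}[L_vL_{v'}]=1+\psi(v\cdot v'),\qquad\psi(\rho)=\sum_{j\ge1}\frac{\mathbb E[H_j(r,y)^2]}{j!}\rho^j.$$

**Lemma 13.** Let $\Lambda=C(\kappa+\log\frac1\epsilon)$. Then $\psi(1)\le e^{O(\Lambda^2)}$, and for $0\le\rho\le1/(32\Lambda^2)$,
$$\psi(\rho)=\begin{cases}O(m^2\rho^2+m\Lambda^9\rho^4)&\text{for malicious noise,}\\ O(m\Lambda^9\rho^4+\Lambda^{12}\rho^6)&\text{for nasty noise.}\end{cases}$$

*Proof of Theorems 2 and 4.* If $d<1/\epsilon$, Theorem 4 follows from the malicious instance of Theorem 2. So assume $d\ge1/\epsilon$ in the nasty case.

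Put $\rho=C'\kappa t/\sqrt d$. Random choice gives $N=e^{\Omega(\rho^2d)}$ unit vectors $v$ whose pairwise inner products are at most $\rho$ in absolute value. For a large constant $C'$, we have $N\ge100e^tn\psi(1)$. If the constant $C$ in the theorem is large enough, then $n\ge1/\epsilon$, and Lemma 13 gives $\psi(\rho)\le1/(4tn)$.

Let a query have means $p_0$ under $P_0$ and $p_v$ under $P_v$. Say that it *separates* $v$ if
$$(p_v-p_0)^2>\frac{p_0(1-p_0)}{2n}.$$
If $p_0$ is not a legal answer of $\mathrm{VSTAT}(n)$ for $P_v$, then the query separates $v$, because
$$p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|<2n(p_v-p_0)^2.$$
Let $I$ be the set of vectors that the query separates. Cauchy–Schwarz, applied to the centered query and $\sum_{v\in I}\pm(L_v-1)$, gives
$$\Big(\sum_{v\in I}|p_v-p_0|\Big)^2\le p_0(1-p_0)\big(|I|\psi(1)+|I|^2\psi(\rho)\big).$$
Hence $|I|\le4n\psi(1)$.

Let the oracle answer $p_0$ whenever this is legal. Fix the learner's randomness, and let $h$ be its output when every answer is $p_0$. Consider the additional query $\mathbf 1\{h(x)\ne y\}$. It has $p_0\ge8\epsilon$ by Lemma 12. If $h$ has error at most $\epsilon$ on instance $v$, then $p_v\le2\epsilon$, and this query separates $v$.

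A learner that makes fewer than $e^t$ queries therefore succeeds on at most $(e^t+1)\cdot4n\psi(1)<N/2$ instances. Averaging over its randomness completes the proof. ∎

**Low-degree tests.** Draw $v$ uniformly from the sphere, and consider testing $P_v^{\otimes n}$ against $P_0^{\otimes n}$. A learner solves this problem by checking its hypothesis on $O(1/\epsilon)$ more samples. Project the likelihood ratio onto polynomials of degree at most $t$ in the vectors $x'$, with arbitrary dependence on the pairs $(x_1,y)$. The squared norm of the projection is the expectation of the part of $(1+\psi(v\cdot v'))^n$ of degree at most $t$ in $v\cdot v'$. Since $\mathbb E|v\cdot v'|^j\le\rho^j$ for $j\le t$, it is at most $(1+\psi(\rho))^n\le e^{1/t}$. The two means of any such polynomial thus differ by only $O(t^{-1/2})$ null standard deviations.

## 5 Conclusion

A threshold adds one parameter to a halfspace and barely changes its information-theoretic sample complexity. For SQ learners with near-optimal noise tolerance and $d\ge1/\epsilon$, it raises the cost from $d/\epsilon$ to $d/\epsilon^2$ under malicious noise, and to $d^2/\epsilon$ under nasty noise. Polynomial-time algorithms attain both bounds up to logarithmic factors. It remains open to determine those factors, and to derive the lower bounds from a standard hardness assumption.

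## A Choices of Constants

For the upper bounds, we first fix $C_0$ large. We then fix $\gamma$, $c_1$, and the constant $c$ of Theorems 1 and 3, each small in terms of the earlier ones. For the lower bounds, we fix $C_2$ large, then $c_2$ small, then $C'$ large, and finally the constant $C$ of Theorems 2 and 4.

## B Omitted Proofs from Section 2

We use the facts in Appendix D and the matrix Chernoff inequality [Tro12] in the following form. Let $Y$ be a sum of independent positive semidefinite $j\times j$ matrices of norm at most $L$, and let $0<\alpha\le1$. If $\mathbb EY\preceq\mu I$, then $Y\preceq(1+\alpha)\mu I$ except with probability $je^{-\alpha^2\mu/(3L)}$. If $\mathbb EY\succeq\mu I$, then $Y\succeq(1-\alpha)\mu I$ with the same bound on the failure probability.

### B.1 Proof of Lemma 5

By Part 3 of Lemma 14, all $x_i$ have norm at most $R$ with high probability, and truncation at $R$ changes $\mathbb Exx^\top$ by at most $1/n$. Matrix Chernoff then gives $\|M_{\rm all}-I\|\le\eta/(3k)$, where $M_{\rm all}=\frac1n\sum_ix_ix_i^\top$. Under malicious noise it also gives $M(\mathbf 1_E)\preceq\eta I$, because each index lies in $E$ with probability at most $\eta/2$, independently of the instances.

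Let $\Pi$ be a rank-$k$ orthogonal projection. By Lemma 15, $\min\{\|\Pi x\|^2,4k\}$ has mean at least $k-\eta/3$. By Hoeffding's inequality and a net of size $e^{O(dk\log n)}$, its empirical mean is at least $k-2\eta/3$ for all $\Pi$ at once. The empirical mean of $\|\Pi x\|^2$ is at most $k+\eta/3$. Hence that of $(\|\Pi x\|^2-4k)_+$ is at most $\eta$. It follows that, for all weights $r$ on $x_1,\dots,x_n$,
$$\|M(r)\|_{(k)}\le4k|r|+\eta.\tag{4}$$

Now let $r=1-q^0$ on the clean points of $T$, and $r=0$ elsewhere. Comparing $q^0$ with $q^0+r$ in (1) gives $8k|r|\le\|M(r)\|_{(k)}+\eta$. Together with (4), this yields $\|M(r)\|_{(k)}\le3\eta$ and $|r|\le\eta$, proving Part 1.

Comparing $q^0$ with the indicator of the clean points gives
$$\|M(q^0)\|_{(k)}\le k+\eta/3+8k\eta+\eta\le k(1+10\eta).$$
Moreover,
$$M_{\rm D}=M(q^0)-M_{\rm all}+M(\mathbf 1_E)+M(r)\preceq\big[M(q^0)-(1-\eta)I\big]+M(\mathbf 1_E)+M(r).$$
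Applying (4) to $\mathbf 1_E$, we obtain $\|M_{\rm D}\|_{(k)}\le11k\eta+(4k+1)\eta+3\eta$. This proves Part 2.

On $V^\perp$ we have $M(q^0)\preceq(1+10\eta)I$. Under malicious noise, the three terms above are therefore at most $11\eta$, $\eta$ and $3\eta$ on unit vectors of $V^\perp$. This proves Part 3. ∎

### B.2 Proof of Lemma 6

Fix a heavy region $K$ and condition on $N=|G_K|$. With high probability $N\ge\eta n/(2\gamma^2)$ for all heavy regions, so $N/n_K=1+O(\gamma^2)$. The points of $G_K$ are independent draws from the log-concave law $\mu=D(\cdot\mid K)$.

**Part 1.** By the VC inequality, except with probability $e^{-c\gamma^2N}$, every halfspace has empirical mass within $\gamma$ of its $\mu$-mass. This permits a union bound over regions. For good $q$, affine $f$ and $b\ge0$, we get
$$\frac1{n_K}\sum_{G_K}q\,\mathbf 1\{|f|>b\}\ge\mu(|f|>b)-4\gamma.$$
Normalize $\Sigma_K(f)=1$, so that $\mathbb E_\mu f^4\le C$ and $\mathbb E_\mu|f|\ge c$. Integrate over $0\le b\le\gamma^{-1/4}$, against $2b\,db$ and against $db$. The weighted second and first moments fall short of their true values by $O(\gamma^{1/4})$, which proves Part 1.

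**A trimmed upper bound.** Let $\mathcal F\subset L^2(\mu)$ be a fixed space of dimension $j$, and suppose $N\ge Cj\log(2j)/\zeta$. We claim that, except with probability $2e^{-\zeta^2N/32}$, some $G'\subseteq G_K$ satisfies
$$|G_K\setminus G'|\le\zeta n_K,\qquad\frac1{n_K}\sum_{G'}f^2\le1.02\,\mathbb E_\mu f^2\quad\text{for all }f\in\mathcal F.\tag{5}$$

Let $Z$ be the least number of deletions after which $\sum f^2\le1.01N\,\mathbb E_\mu f^2$ on $\mathcal F$. Let $\Phi(x)$ list an orthonormal basis of $\mathcal F$. By Markov's inequality, with probability $3/4$ at most $\zeta N/4$ points have $\|\Phi\|^2>16j/\zeta$. By matrix Chernoff, with probability $3/4$ the other points satisfy the required bound. Thus $\Pr(Z\le\zeta N/4)\ge1/2$. Changing one point changes $Z$ by at most one, so the bounded differences inequality gives $\Pr(Z>\zeta N/2)\le2e^{-\zeta^2N/32}$. This proves the claim.

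We apply (5) to $\mathcal F=\mathcal A$, and to
$$\mathcal F_{\tilde W}=\operatorname{span}\{fg-\mathbb E_\mu[fg]:f,g\in\tilde W\}$$
for every rounded subspace $\tilde W$ of dimension at most $4k$. There are $e^{O(kd\log n)}$ pairs $(K,\tilde W)$, so a union bound applies.

In Part 2 of Theorem 3, we instead use the single subspace $\tilde W=\mathcal A$. Then $j\le(d+1)^2$, and the larger sample meets the condition on $N$.

**Part 2.** Take $G'$ from (5) for $\mathcal F=\mathcal A$. The points of $G'$ contribute at most $1.02\,\Sigma_K(a)$ to $Q_q(a)$. The dirty points contribute at most $(n/n_K)a^\top M_{\rm D}a$, since $q\le q^0$. By (4), the points of $G_K\setminus G'$ contribute at most $(4k\zeta+\eta n/n_K)\|a\|^2\le10^{-3}\|a\|^2$. ∎

We also record a crude bound for heavy $K$ and good $q$:
$$n^{-3}\|f\|^2\le\Sigma_K(f)\le Q_q(f)/0.98\le n\|f\|^2.\tag{6}$$
The last inequality holds because $\|x\|\le R$ on $T$. For the first, write $f=a\cdot x+b$. Every one-dimensional marginal of $\mu$ has density at most $1/\eta$ and second moment at most $1/\eta$. Hence $\|a\|^2\le12\,\Sigma_K(f)/\eta^2$ and $|b|\le\sqrt{\Sigma_K(f)}+\|a\|/\sqrt\eta$.

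### B.3 Proof of Lemma 7

Take $G'$ from (5) for $\mathcal F_{\tilde W}$. Define $\operatorname{dist}'$ like $\operatorname{dist}$, with $G'$ in place of $G_K$. The two differ by at most $\zeta n_K$. We show that an iteration starting from good weights does not increase $\operatorname{dist}'$. By induction, the weights then stay good and the bound on $\operatorname{dist}(q')$ holds.

For good $q$, Lemma 6 gives $\mathbb E_\mu\phi\phi^\top\preceq2I$. Under $\mu$ we can therefore write $\phi=b+LX$, with $X$ isotropic log-concave, $\|b\|^2\le2$ and $\|L\|^2\le2$. By Part 6 of Lemma 14,
$$\operatorname{Var}_\mu P\le16\|L^\top UL\|_F^2+8\|L^\top Ub\|^2\le96.$$
By (5), $\mathbb E_q[(P-\mathbb E_\mu P)^2\mathbf 1_{G'}]\le100$.

Let $\nu\le1/4$ be the fraction of the weight outside $G'$, and let $\bar P$ be the weighted mean of $P$ on $G'$. The law of total variance gives $(1-\nu)(\bar P-\mathbb E_qP)^2\le\nu\operatorname{Var}_qP$. If $\operatorname{Var}_qP>400$, it follows that
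$$\mathbb E_q[\tau\mathbf 1_{G'}]\le100+\nu\operatorname{Var}_qP\le\tfrac12\mathbb E_q\tau.$$
The iteration thus removes at least as much weight outside $G'$ as inside, so $\operatorname{dist}'$ does not increase. It also sets one weight to zero, so there are at most $n$ iterations.

At termination, rank-one choices of $U$ give $\mathbb E_{q'}f^4\le401(\mathbb E_{q'}f^2)^2$ for $f\in\tilde W$. Now take $G'$ from (5) for $\mathcal F=\mathcal A$. The points outside it carry an $O(\gamma)$ fraction of the weight, so Cauchy–Schwarz gives
$$Q_{q'}(f)\le1.02\,\Sigma_K(f)+O(\sqrt\gamma)\,Q_{q'}(f).$$
Hence $Q_{q'}\preceq1.04\,\Sigma_K$ on $\tilde W$. Every $f\in W$ is within $n^{-9}\|f\|$ of $\tilde W$, so (6) gives the constant $1.05$ on $W$. ∎

### B.4 Proof of Proposition 8

The region $S$ is heavy by (3). We first assume that all weights that occur have $\operatorname{dist}\le\frac34\gamma n_S$, and justify this in Step 2. Write $Q=Q_q$, $Q'=Q_{q'}$ and $\Sigma=\Sigma_S$. Both $Q$ and $Q'$ dominate $0.98\,\Sigma$.

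**Step 1: $Q$ is accurate on $F$.** By Lemma 15, $Q(a)\ge0.12\|a\|^2$ on a subspace of $\mathbb R^d$ of codimension at most $k$. Hence $F$ has codimension at most $r=2k+1$ in $\mathcal A$, and Lemma 7 applies to $W$. For $a\in F$, Lemma 6 and (2) give
$$Q(a)\le1.02\,\Sigma(a)+(\gamma^2+10^{-3})\|a\|^2\le1.02\,\Sigma(a)+0.02\,Q(a).$$
Therefore
$$Q\preceq1.05\,\Sigma\quad\text{on }F.\tag{7}$$

**Step 2: the number of rounds.** Let $\lambda_1(Q)\ge\dots\ge\lambda_{d+1}(Q)$ be the eigenvalues of $Q$ relative to $\Sigma$, and put $\Psi(Q)=\prod_{j\le r}\lambda_j(Q)$. By (7), $\lambda_{r+1}(Q)\le1.05$. By (6), $0.98^r\le\Psi(Q)\le n^{4r}$.

Suppose a round does not return. Then $Q'\preceq Q$ has an eigenvalue below $1/2$ relative to $Q$. Diagonalize both forms, and halve $Q$ in that one coordinate. This gives a form $Q''$ such that $Q'\preceq Q''\preceq Q$, the difference $Q-Q''$ has rank one, and $\det Q''=\frac12\det Q$.

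By interlacing, $\lambda_j(Q'')\ge\lambda_{j+1}(Q)$ for $j\le d$. Also $\lambda_{d+1}(Q'')\ge0.98$. Thus
$$\prod_{j>r}\lambda_j(Q'')\ge\frac{0.98}{1.05}\prod_{j>r}\lambda_j(Q),\qquad\text{and so}\qquad\Psi(Q')\le\Psi(Q'')\le0.6\,\Psi(Q).$$
There are therefore $O(k\log n)$ rounds. Each increases $\operatorname{dist}$ by at most $2\zeta n_S$, starting from at most $\gamma n_S/4$. By the choice of $\zeta$, our assumption holds by induction on the rounds.

**Step 3: the last round.** On $W$ we have $Q\preceq2Q'\preceq2.1\,\Sigma$. The form $J=Q-0.98\,\Sigma$ is positive semidefinite. It satisfies $J\preceq0.54\,Q$ on $W$, and $J\preceq0.07\,Q$ on $F$ by (7). For $f\in W$ and $g\in F$, Cauchy–Schwarz and $Q$-orthogonality give
$$J(f+g)\le\Big(\sqrt{0.54\,Q(f)}+\sqrt{0.07\,Q(g)}\Big)^2\le0.61\,Q(f+g).$$
Since $W+F=\mathcal A$, we conclude that $0.39\,Q\preceq0.98\,\Sigma$. ∎

### B.5 Proof of Lemma 9

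If $f^*\in\operatorname{span}(1,\ell)$, there is nothing to prove. Otherwise let $\rho$ be the upper semicontinuous joint density of $(\ell,f^*)$. Put
$$\rho_0=\max_z\rho(0,z),\qquad\omega=\frac1{\rho_0}\int\rho(0,z)\,dz.$$
Thus $\omega$ is the width of the distribution along the line $\ell=0$. Let $\sigma^2$ be the minimum in the lemma. We show that $\omega\le C\Delta$ and $\sigma^2\le C\omega^2/\alpha$.

**Step 1: $\omega\le C\Delta$.** Let $P_A=(h_A,-\Delta_A)$ and $P_B=(-h_B,\Delta_B)$ be the centroids of the wedges, so that $\Delta=\Delta_A+\Delta_B$. By Markov's inequality, a third of the mass of $B$ lies in a rectangle of area $9h_B\Delta$. The same holds for $A$ with $h_A$. By Part 4 of Lemma 14,
$$\rho(P_A)\ge\frac{cp}{h_A\Delta},\qquad\rho(P_B)\ge\frac{cp}{h_B\Delta}.$$

Put $\lambda=h_B/(h_A+h_B)$. The point $P_0=\lambda P_A+(1-\lambda)P_B$ equals $(0,z_0)$ with $|z_0|\le\Delta$. We have
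$$h_A^\lambda h_B^{1-\lambda}\le\lambda h_A+(1-\lambda)h_B\le2\min\{h_A,h_B\},$$
so log-concavity gives $\rho(P_0)\ge cp/(2\Delta\min\{h_A,h_B\})$.

Suppose $\rho(0,z)\ge\rho_0/2$ for some $z>\Delta$. The point $(0,\Delta)$ lies between $P_0$ and $(0,z)$. Hence $\rho\ge cp/(4h_B\Delta)$ on the triangle with vertices $P_B$, $(0,\Delta)$ and $(0,z)$. This triangle lies in $B$ and has area $h_B(z-\Delta)/2$. Since $D(B)\le2p$, we get $z\le C\Delta$.

The same argument with $A$ handles $z<-\Delta$. The set where $\rho(0,\cdot)\ge\rho_0/2$ therefore has length $O(\Delta)$. Outside it, log-concavity forces exponential decay on the same scale. Hence $\omega=O(\Delta)$.

**Step 2: $\sigma^2\le C\omega^2/\alpha$.** Let $g$ attain the minimum. Under $D(\cdot\mid S)$, let $X_1$ be $\ell$ standardized, and let $X_2=(f^*-g)/\sigma$. The pair $(X_1,X_2)$ is isotropic log-concave. Denote its density by $\tilde\rho$.

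The line $\ell=0$ becomes $X_1=b$, and after a reflection we may assume $b\ge0$. Let $\tilde\rho_0$ be the maximum of $\tilde\rho$ on this line. The width along the line is now $\tilde\omega=\omega/\sigma$, so the density $\pi$ of $X_1$ satisfies $\pi(b)=\tilde\rho_0\tilde\omega$.

Let $P$ be the centroid of the part $\{X_1>b\}$, and let $h$ be its distance from the line. Part 4 of Lemma 14 gives $\tilde\rho(P)\ge c\tilde\rho_0$. For $b'\ge b$ we have $\pi(b)\ge\min\{\pi(0),\pi(b')\}\ge c\pi(b')$. Half the mass of this part lies within $2h$ of the line, so
$$\alpha\le Ch\,\pi(b)=Ch\,\tilde\rho_0\,\tilde\omega.\tag{8}$$

The density is at least a constant on a segment $\{0\}\times[-c,c]$. It is therefore at least $c\tilde\rho_0$ on the convex hull of that segment and $P$. This hull meets the line in an interval of length $2ch/(b+h)\ge2ch/\|P\|$. Hence $h\le C\tilde\omega\|P\|$. Substituting in (8) gives
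$$\alpha\le C\tilde\omega^2\,\|P\|\,\tilde\rho(P)\le C\tilde\omega^2,$$
where the last step uses the exponential decay of $\tilde\rho$. ∎

### B.6 Proof of Proposition 10

By (3), each slab between consecutive points of $\Gamma$ has observed mass at most $3\eta$. As $\theta$ runs through $\Gamma$, the quantity $(n_B-n_A)/n$ moves from nonpositive to nonnegative in steps of at most $3\eta$. So Step 1 of the algorithm is possible. If $p\le\epsilon/4$, then (3) gives
$$D(A)+D(B)\le(2p+7\eta)/0.95\le\epsilon.$$

Suppose now that $p>\epsilon/4$. The hypotheses imply $\eta\le\sqrt{c_1}\,\epsilon$. By (3), both wedges have mass in $[p/2,2p]$ and are heavy. The slab $S$ has observed mass between $\beta$ and $2\beta+6\eta$. Hence $D(S)\le3\beta$, and each side of $S$ has $D$-mass at least $\min\{\beta,p\}/2$. By Lemma 9, we can write
$$f^*=g+f,\qquad g\in\operatorname{span}(1,\ell),\qquad\Sigma_S(f)\le C(1+\beta/p)\Delta^2.$$

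**The subspace $W$ is small.** Fix $K\in\{A,B\}$. On suitable subspaces of $\mathbb R^d$, each of codimension at most $k$, we have respectively:

- $\Sigma_K(a)\le5\|a\|^2$, by Lemma 15;
- $a^\top M_{\rm D}a\le20\eta\|a\|^2$, by Part 2 of Lemma 5;
- $H(a)\ge0.12\|a\|^2$, by Lemma 15 and Proposition 8.

On their intersection, Lemma 6 gives $Q_{q^0}(a)\le6\|a\|^2\le50H(a)$. At most $3k+1$ relative eigenvalues therefore exceed $50$, so $\dim W\le4k$ and Lemma 7 applies. Let $q$ be the output of Filter.

**The second moment of $f^*$.** Split $f=f_1+f_2$, where $f_1$ lies in the span of the eigenvectors with eigenvalue above $50$, and $f_2$ in the span of the others. The two parts are $H$-orthogonal, so
$$Q_{q^0}(f_2)\le50H(f_2)\le50H(f)\le150\,\Sigma_S(f).$$
Both $Q_q(f_2)$ and $0.98\,\Sigma_K(f_2)$ are at most $Q_{q^0}(f_2)$. Since $f^*-f_2\in W$,
$$Q_q(f^*)\le2.1\,\Sigma_K(f^*-f_2)+2Q_q(f_2)\le C\big(\Sigma_K(f^*)+\Sigma_S(f)\big).$$
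Part 2 of Lemma 14 gives $\Sigma_K(f^*)\le C\Delta^2$. Hence
$$Q_q(f^*)\le C(1+\beta/p)\Delta^2.\tag{9}$$

**The update.** The clean points of $T_B$ have $f^*\ge0$, and the dirty points have total weight at most $\eta n$. The total weight is $(1+O(\gamma))n_B$. Part 1 of Lemma 6 and Cauchy–Schwarz give
$$f^*(z_B)\ge0.9\,\mathbb E[|f^*|\mid B]-C\sqrt{(\eta/p)\,Q_q(f^*)}.$$
The analogous bound holds for $-f^*(z_A)$. Adding the two and using (9),
$$w^*\cdot(z_B-z_A)\ge\Delta\Big(0.9-C\sqrt{\eta/p+\eta\beta/p^2}\Big)\ge\Delta/2,$$
because $\eta/p\le4\sqrt{c_1}$ and $\eta\beta/p^2\le16c_1/\gamma^2$.

Under $D$, the density of $f^*$ is at most $1$, so $\Delta\ge D(B)/2\ge\epsilon/16$. Finally, every instance of $T_B$ has $u\cdot x\le\theta$, and every instance of $T_A$ has $u\cdot x>\theta$. Hence $w\cdot(z_B-z_A)\le0$. ∎

## C Omitted Proofs from Section 4

### C.1 Proof of Lemma 12

The marginal density of $z$ is proportional to $g(z)(1-m|z|)_+$. Since $\mathbb E_g|z|^3>1>\mathbb E_g|z|$,
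$$\sigma^2=1-m\big(\mathbb E_g|z|^3-\mathbb E_g|z|\big)+O(m^2)=1-\Theta(m).$$

Put $\nu(r)=\mathbb E_g[z^2\mid|z|\le r]$ and $\tau(r)=\Pr_g(|z|>r)$. The function $\nu$ increases continuously from $0$ to $1$, and
$$1-\nu(r)=\frac{\mathbb E_g[(z^2-1)\mathbf 1\{|z|>r\}]}{1-\tau(r)}.$$
Thus $(r^2-1)\tau(r)\le1-\nu(r)\le Ce^{-cr}$. Since $1-\nu(r_0)=\Theta(m)$ and $m$ is small,
$$2\le r_0\le C\log(1/m),\qquad\tau(r_0)\le Cm/r_0^2.\tag{10}$$
This proves the first assertions.

**Part 1.** Let $h_j=\mathbb E[\mathrm{He}_j(\xi)\mid r,y]$ under the clean law. To each slice $(r,y)$ with $r\le r_0$, add $\lambda$ times its mass, with $\xi=\Theta+\mathcal N(0,1)$. Since $\mathbb E\,\mathrm{He}_j(\Theta+\mathcal N(0,1))=\mathbb E\Theta^j$, it suffices to arrange
$$\lambda\,\mathbb E\Theta^j=-h_j\qquad(j=1,2,3).$$

*Slices with $r\le2s$.* Here $|\xi|\le3s$, so $|h_1|\le3s$, $-h_2\in[0.9,1]$ and $|h_3|\le10s$. Take $\lambda=100s^2\le1$. The variable $\sqrt\lambda\,\Theta$ must then have moments
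$$-h_1/\sqrt\lambda\in[-0.3,0.3],\qquad-h_2\in[0.9,1],\qquad-h_3\sqrt\lambda\in[-1,1].$$
These prescribe a variance in $[0.8,1]$ and a bounded skewness $b$. The standardized two-point law on the roots of $x^2-bx-1$ has skewness $b$. Hence $\Theta$ exists with $|\Theta|=O(1/s)$.

*Slices with $2s<r\le r_0$.* All labels are negative, so $h_1=h_3=0$. Also $h_2=\nu(r)/\sigma^2-1\le0$, and $|h_2|\le1-\nu(r)\le Ce^{-cr}$. Take $\lambda=s^4|h_2|$, and $\Theta=\pm s^{-2}$ with equal probabilities.

The density of $r$ is at most $2m$, and $\Pr(r\le2s)=O(ms^2)$. The total added mass is therefore $O(ms^4)=O(C_2c_2\eta)\le\eta/4$.

**Part 2.** In the nasty case $\tau(r)\ge ce^{-Cr}$, so (10) forces $r_0\ge c\log(1/m)$. Using (10) again,
$$\tau(r_0)=O\Big(\frac m{\log^2(1/m)}\Big)=O\Big(\frac{\kappa^2\eta}{\log^2(1/\epsilon)}\Big)\le\frac\eta4,$$
because $\kappa\le\log(1/\epsilon)/C$. On every slice, the clean probability of $|z|>r_0$ is at most $\tau(r_0)$.

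**Part 3.** For $r\in[0.9s,1.1s]$, each label occupies an interval of $z$ of length at least $0.7s$, on which the joint density is at least $cm$. Every prediction rule thus errs on clean mass at least $cms^2=cC_2\epsilon\ge16\epsilon$. Redrawing $z$ does not change $(r,y)$, and renormalizing loses a factor of at most two. ∎

### C.2 Proof of Lemma 13

Call a slice *bounded* if $r\le r_0$ or the noise is nasty. On a bounded slice, $\xi$ is a mixture of a variable bounded by $\Lambda$ and of such a variable plus a standard Gaussian $G$. Since $\mathrm{He}_j(x)=\mathbb E(x+iG)^j$, we have $|H_j|\le(\Lambda+\sqrt j)^j$. Hence
$$H_j^2/j!\le(4\Lambda)^{2j}.\tag{11}$$

The slices with $r\le r_0$ have total mass $O(m\Lambda)$, and $H_1=H_2=H_3=0$ on them. By (11), they contribute $O(m\Lambda^9\rho^4)$ to $\psi(\rho)$. On the slices with $r>r_0$, all odd $H_j$ vanish, and there are two cases.

- **Malicious noise.** Here $\xi$ is $\mathcal N(0,\sigma^{-2})$ conditioned on an event of probability $1-O(m)$. Its $\chi^2$-divergence from $\mathcal N(0,1)$, which equals $\sum_{j\ge1}H_j^2/j!$, is therefore $O(m)$. Also $0\le H_2\le\sigma^{-2}-1=O(m)$. These slices contribute $O(m^2\rho^2+m\rho^4)$.
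- **Nasty noise.** Here $z$ has law $g$ conditioned on $[-r_0,r_0]$, so $H_2=0$ by the definition of $r_0$. Since $\mathbb E_gz^4=3$ and $\tau(r_0)=O(m)$, Cauchy–Schwarz gives $H_4=\mathbb E\xi^4-3=O(\sqrt m)$. By (11), these slices contribute $O(m\rho^4+\Lambda^{12}\rho^6)$.

It remains to bound $\psi(1)$. The slices that are not bounded contribute $O(m)$. On the others, write the joint density of $(r,y,\xi)$ as $p+p'$, where $p'$ is the added part. Let $\pi(r,y)$ be its marginal and $\varphi$ the standard Gaussian density. These slices contribute at most
$$2\sum_y\iint\frac{p^2+p'^2}{\pi\varphi}\,d\xi\,dr.$$
The term with $p'$ is at most $2e^{\Lambda^2}$, because $|\Theta|\le\Lambda$. For the term with $p$, note that $\int p\,d\xi\le\pi$ and $p/\varphi\le Cme^{\Lambda^2/2}$. Since $r$ ranges over $[0,1/m]$, this term is $O(e^{\Lambda^2/2})$. ∎

## D Properties of Log-Concave Distributions

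**Lemma 14.** Let $X$ be a log-concave random vector in $\mathbb R^j$.

1. Affine images of $X$, and its restrictions to convex sets of positive probability, are log-concave.
2. For every affine $f$, $(\mathbb Ef(X)^4)^{1/4}\le C\,\mathbb E|f(X)|$.

If $X$ is also isotropic, then:

3. Its one-dimensional marginals have density at most $1$, and $\Pr(\|X\|\ge b\sqrt j)\le e^{1-b}$.
4. For $j\le2$, its density is at least $c$ on the centered ball of radius $c$, and at most $Ce^{-c\|x\|}$ everywhere. Consequently, any log-concave density in these dimensions is, at its centroid, at least a constant times its supremum.
5. $\Pr\big(\big|\|X\|-\sqrt j\big|\ge\sqrt j/2\big)\le Ce^{-c\sqrt j}$.
6. $\operatorname{Var}(X^\top UX)\le8\|U\|_F^2$ for every symmetric matrix $U$.

Parts 1–4 are standard; see [LV07]. Part 5 is from [GM11]. Part 6 is Theorem 1.2 of the preprint [Let26]. Any absolute constant in place of $8$ would serve after adjusting the threshold in Filter, and such a bound also follows from [BKL26].

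**Lemma 15.** Let $k=\lceil C_0\log^2(1/\eta)\rceil$. Every rank-$k$ orthogonal projection $\Pi$ satisfies $\mathbb E_D(\|\Pi x\|^2-4k)_+\le\eta/3$. If $D(K)\ge\eta$, then $\mathbb E[xx^\top\mid K]$ has fewer than $k$ eigenvalues above $5$, and fewer than $k$ below $1/8$.

*Proof.* By Cauchy–Schwarz and Parts 2 and 5 of Lemma 14, the first expectation is at most $Cke^{-c\sqrt k}\le\eta/3$. It follows that $\mathbb E[\|\Pi x\|^2\mid K]\le4k+1/3<5k$.

Part 5 also gives $\Pr(\|\Pi x\|^2\le k/4)\le\eta/2$, so $\mathbb E[\|\Pi x\|^2\mid K]\ge k/8$. Apply these two bounds to the projections onto the top $k$ and bottom $k$ eigenvectors. ∎
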